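# DR-Submodular Cover with Diminishing Returns of Higher Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The diminishing return property on the integer lattice is a sign condition on second differences. The objectives that motivated the DR-submodular cover problem of Soma and Yoshida satisfy the corresponding condition on differences of every order. We ask what the higher orders are worth. For set functions they do not help, because set cover has all of them. We show that on the lattice, once the optimum is large, order $k$ divides the logarithm in the approximation ratio by $k-1$. Unless P = NP, the best polynomial-time asymptotic ratio for reaching a $1-\delta$ fraction of the target is $\ln(1/\delta)/(k-1)+O(1)$, where the $O(1)$ depends on neither $k$ nor $\delta$. Our algorithm is deterministic, uses only value queries, and has a ratio that tends to $1$ as $k$ grows. In contrast, the greedy and decreasing threshold algorithms lose a factor $\Omega(\log\log(1/\delta))$ even when all orders are present.

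## 1 Introduction

Let $S$ be a set of size $n$, and let $\chi_s$ be the unit vector of $s\in S$. For $f:\mathbb Z_+^S\to\mathbb R_+$, put $D_sf(x):=f(x)-f(x+\chi_s)$. Then $f$ is monotone if $D_sf\le0$ for all $s$, and *DR-submodular* if $D_sD_tf\le0$ for all $s,t$, including $s=t$. For such an $f$ and a subadditive cost $c$, Soma and Yoshida [18] introduced the *DR-submodular cover problem*

$$\text{minimize } c(x)\quad\text{subject to } f(x)\ge\alpha,\quad \mathbf 0\le x\le r\mathbf 1. \tag{1}$$

They were interested in instances with very large $r$. They obtained a logarithmic ratio, and observed that the logarithm is needed because (1) contains set cover.

Monotonicity and DR-submodularity are the first two conditions in a sequence. We say that $f$ has *diminishing returns of order $k$*, or simply *order $k$*, if

$$D_{s_1}\cdots D_{s_j}f\le0\ \text{ on }\mathbb Z_+^S\qquad(1\le j\le k,\ \ s_1,\dots,s_j\in S), \tag{2}$$

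where indices may repeat. Natural objectives have order greater than two.

**Independent Trials:** The sensor placement and budget allocation objectives in the experiments of [18] are nonnegative combinations of functions $1-\prod_{s\in A}(1-p)^{x(s)}$. They have every order.

**Advertising Slots:** Suppose that each ad source has $R$ slots, and that we buy $\min\{x(s),R\}$ random slots of source $s$. Suppose also that anyone who follows a source sees at least $k-1$ of its slots. Then the expected number of people reached has order $k$. It need not be concave.

Does a higher order make (1) easier? At first the answer appears to be no, since set cover is the case $p=1$ of the first example. However, a set cover solution buys just one unit of each element that it uses. We show that the answer changes for the large solutions that motivated the lattice model.

### 1.1 Our Contribution

Let $0<\delta\le1/2$, and write

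$$L:=\ln(1/\delta),\qquad m:=k-1,\qquad u:=L/m.$$

As in [18], we look for $x$ with $f(x)\ge(1-\delta)\alpha$. In this overview we take $c(x)=\|x\|_1$. An algorithm has *asymptotic ratio* $\gamma$ if its cost is at most $\gamma\,\mathrm{OPT}+\mathrm{poly}(n)$, where the additive term does not depend on $r$.

**Approximation Guarantee:** For functions of order $k$ we come arbitrarily close to the asymptotic ratio

$$\gamma:=\min\{u+C,\ 1+Cu\}, \tag{3}$$

where $C$ is an absolute constant (Theorem 3.2). The standard greedy guarantee is $L$. For subadditive costs we lose the same curvature factor as [18]. With randomization, the additive term depends on the support of the optimum instead of on $n$ (Theorem 3.3).

**Lower Bounds:** For every fixed $k$ and $\delta$, an asymptotic ratio below $\max\{u,\ (1-\sqrt\delta)(1+u/4)\}$ is NP-hard to achieve (Theorem 4.1). This determines the best ratio up to an absolute additive constant. The greedy algorithm and the algorithm of [18] do not attain (3): their ratio is $\Omega(\log L)$ on functions of every order (Theorem 4.2).

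**Running Time:** For fixed $k$ and fixed accuracy parameters, the algorithm evaluates $f$ at $O(n^2\log n\log\log(nr))$ points.

### 1.2 Related Work

The logarithmic guarantee for submodular cover is due to Wolsey [20]. Later work treats submodular costs [15], the integer lattice [18], approximate oracles [9], and faster bicriteria algorithms with ratio $O(\log(1/\delta))$ [7]. None of these guarantees improves with $k$. The reduction of Ene and Nguyen [11] transfers guarantees from set functions to the lattice, but (3) has no counterpart for set functions.

Better ratios are known under other assumptions. One is bounded curvature of $f$ [20, 21], which deteriorates in the examples above as $r$ grows. Another is an explicit concave formula for $f$. Continuous budget allocation with independent trials is a concave program (see Staib and Jegelka [19]), and concave coverage functions can be maximized by relaxation and rounding [3, 12]. We assume neither concavity nor access to a formula.

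Alternating differences go back to Choquet [8]. Chen et al. [6] study them for influence functions of sets, and Ressel [17] studies them for functions of several real variables. In one variable, Lemma 2.2 is a discrete form of Williamson's representation of multiply monotone functions; see Lefèvre and Loisel [16].

The algorithm uses three known ideas. It averages marginals along a ray, as in non-oblivious search [14, 22]. It fixes saturated coordinates before separating, as with knapsack cover inequalities [5]. It updates by multiplicative weights [2]. The new ingredient is the inequality in Lemma 3.1.

### 1.3 Organization of This Paper

Section 2 collects basic facts on functions of order $k$. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bounds. We prove the main theorem in Section 5 and conclude in Section 6. The remaining proofs are in the Appendix.

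## 2 Preliminaries

We assume that $k\ge2$, $f(\mathbf 0)=0$, $\alpha>0$, and that (1) is feasible. Arithmetic operations have unit cost. We write $f(y\mid x):=f(x+y)-f(x)$ and $t_+:=\max\{t,0\}$. Rounding and the minimum $\wedge$ of vectors are taken coordinatewise. Unlike [18], we do not truncate $f$ at $\alpha$, since this can destroy its order.

Let $c_s:=c(\chi_s)>0$, with extremes $c_{\min}$ and $c_{\max}$, and let $\bar c(x):=\sum_sc_sx(s)$. Subadditivity gives $c(x)\le\bar c(x)$ for $x\ne\mathbf 0$. Fix an optimal solution $x^*$ with the least $\bar c(x^*)$, and let $\mathrm{OPT}:=c(x^*)$. The *curvature* of $c$ in the sense of [18] is $\rho:=\bar c(x^*)/\mathrm{OPT}$. It equals $1$ for linear costs.

Order $k$ is preserved by nonnegative combinations, by shifts, and by fixing coordinates. We also use the following constructions.

**Lemma 2.1.** *(a) If $f$ has order $k$ and $x,y\in\mathbb Z_+^S$, then $(a,b)\mapsto f(ax+by)$ has order $k$.*

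*(b) If the sequences $\psi_s:\mathbb Z_+\to[0,1]$ satisfy $D^i\psi_s\ge0$ for $i\le k$, then $1-\prod_s\psi_s(x(s))$ has order $k$.*

For integers $0\le j\le R$ with $R\ge1$, define

$$\psi_{j,R}(a):=\prod_{i=0}^{j-1}\Bigl(1-\frac a{R-i}\Bigr)_+ .$$

For $a\le R$, this is the probability that $a$ random slots out of $R$ miss $j$ given slots. For $j\ge1$ it equals $\binom{R-a}{j}/\binom Rj$, where $\binom ti:=0$ for all integers $t<i$. Pascal's rule gives $D^i\psi_{j,R}\ge0$ for $i\le j+1$. Lemma 2.1(b) therefore justifies both examples of Section 1. Each $\psi=\psi_{j,R}$ is nonincreasing and convex, and

$$1-\psi(1)=j/R,\qquad \psi(a)\le e^{-ja/R},\qquad \psi(2a)\le\psi(a)^2. \tag{4}$$

Call $\psi_{j,R}$ *$(l,T)$-basic* if $j=l$, or if $j\le l$ and $R\ge T$.

**Lemma 2.2.** *Let $l,T\ge1$.*

*(a) A function of order $l+1$ on $\mathbb Z_+$ agrees on $\{0,\dots,T\}$ with a constant minus a nonnegative combination of $(l,T)$-basic sequences.*

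*(b) A function of order $2l+2$ on $\mathbb Z_+^2$ agrees on $\{0,\dots,T\}^2$ with a constant minus a nonnegative combination of products $\psi(a)\phi(b)$ of $(l,T)$-basic sequences.*

## 3 Algorithm for Functions of Order $k$

We compare a candidate solution $Mx$ with an unknown feasible solution $Ny$ through the function $h(a,b)=f(ax+by)$. For $a\ge1$, let

$$\xi(a):=\bigl(h(a,1)-h(a,0)\bigr)-\bigl(h(a,0)-h(a-1,0)\bigr).$$

This is the amount by which a step along $y$ from $ax$ beats the preceding step along $x$. The next lemma says that if $Mx$ misses the target, then a fixed weighted sum of these amounts is positive.

**Lemma 3.1.** *There is an absolute constant $C$ for which the following holds, with $\gamma$ as in (3). Given $k$ and $\delta$, one can compute in $\mathrm{poly}(k,L)$ time positive integers $N=O(k+L)$ and $M\le\gamma N$, and weights $w_1,\dots,w_M\ge0$, such that every $h:\mathbb Z_+^2\to\mathbb R_+$ of order $k$ with $h(M,0)\le h(0,N)$ satisfies*

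$$(1-\delta)\,h(0,N)\le h(M,0)+\sum_{a=1}^Mw_a\,\xi(a).$$

The weights do not depend on $y$. A failed candidate therefore yields a linear inequality that separates it from the optimum. Algorithm 1 uses this inequality to redistribute a budget $B$ among the coordinates. For $Z\subseteq S$, let $f_Z(x)$ be the value of $f$ at the vector obtained from $x$ by setting every coordinate in $Z$ to $r$.

---

**Algorithm 1** Reweighting along a Ray

**Input:** An instance of (1), parameters $k,\delta,\epsilon$, and a budget $B>0$.

1. Compute $N,M,w$ by Lemma 3.1. Set $p(s)\leftarrow1/n$ for all $s$.
2. Repeat $\lfloor2n\epsilon^{-2}\ln n\rfloor+1$ times:
   - (a) Set $z(s)\leftarrow B\bigl((1+\epsilon)p(s)+\epsilon/n\bigr)/c_s$ and $x\leftarrow\lceil z\rceil$.
   - (b) If $f(Mx\wedge r\mathbf 1)\ge(1-\delta)\alpha$, **return** $Mx\wedge r\mathbf 1$.
   - (c) Set $Z\leftarrow\{s:Mx(s)\ge r\}$ and $v(s)\leftarrow\sum_{a=1}^Mw_af_Z(\chi_s\mid ax)$. If $v=\mathbf 0$, **fail**.
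   - (d) Set $\hat v(s)\leftarrow(v(s)/c_s)/\max_t(v(t)/c_t)$.
   - (e) Multiply each $p(s)$ by $1+\epsilon\hat v(s)$, and rescale $p$ to have sum $1$.
3. **Fail**.

---

**Theorem 3.2.** *Let $f$ have order $k$, and let $0<\epsilon\le1$. Algorithm 1, with binary search over $B$, finds $\mathbf 0\le\tilde x\le r\mathbf 1$ such that $f(\tilde x)\ge(1-\delta)\alpha$ and*

$$c(\tilde x)\le\bar c(\tilde x)\le(1+5\epsilon)\,\gamma\rho\,\mathrm{OPT}+7M\sum_{s\in S}c_s,$$

*where $M=O(\gamma(k+L))$. The number of evaluations of $f$ is*

$$O\Bigl(\frac{Mn^2\log(2n)}{\epsilon^2}\,\log\Bigl(2+\frac1\epsilon\log\frac{nrc_{\max}}{c_{\min}}\Bigr)\Bigr).$$

For $\epsilon=1/(1+u)$, the coefficient of $\rho\,\mathrm{OPT}$ is $u+O(1)$. The next theorem shows that it is enough for the optimum to buy many units, on average, of the elements that it uses.

**Theorem 3.3.** *Fix $k$, $\delta$ and $\epsilon$. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a vector $\mathbf 0\le\tilde x\le r\mathbf 1$ such that $f(\tilde x)\ge(1-3\delta)\alpha$ and*

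$$c(\tilde x)\le(1+5\epsilon)\,\gamma\rho\,\mathrm{OPT}+7M\sum_{s:\,x^*(s)>0}c_s .$$

### 3.1 Discussion

**Exact Feasibility.** Let $d:=\max_sf(\chi_s)$, and let $\beta$ be the least positive marginal of $f$ in the box. The ratio in [18] is $(1+3\epsilon)\rho(1+\ln(d/\beta))$. We can divide this logarithm by $k-1$ as well.

Apply Theorem 3.2 with $\delta=\epsilon\beta c_{\min}/(2dc_{\max})$. Then visit each coordinate once, and raise it by binary search until it reaches $r$, its marginal vanishes, or $f$ reaches $\alpha$. The result is feasible, because a vector at which every unsaturated coordinate has zero marginal has value $f(r\mathbf 1)$. We add at most $\delta\alpha/\beta+1$ units, and $\alpha\le d\,\bar c(x^*)/c_{\min}$. Hence the extra cost is at most $\epsilon\rho\,\mathrm{OPT}+c_{\max}$. For unit costs and fixed $\epsilon$, the coefficient of $\mathrm{OPT}$ becomes $(1+5\epsilon)\ln(d/\beta)/(k-1)+O(1)$.

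**Functions of Every Order.** Here we may choose $k=\lceil L/\epsilon\rceil+1$. The cost is then at most $(1+O(\epsilon))\rho\,\mathrm{OPT}+O(L/\epsilon)\sum_sc_s$. This covers both experimental objectives of [18].

**The Hypothesis.** The hard instances for $k=2$ in Theorem 4.1 satisfy (2) for every $j$ when the indices are distinct. Thus repeated indices, which distinguish DR-submodularity from lattice submodularity, are responsible for the improvement. Those instances are also multilinear inside the box. So it would not suffice to assume (2) only there, even though Algorithm 1 makes all its queries there.

## 4 Lower Bounds

In this section $c(x)=\|x\|_1$.

**Theorem 4.1.** *Fix $k\ge2$ and $0<\delta\le1/2$. Unless P = NP, no algorithm running in time $\mathrm{poly}(n,r)$ reaches $(1-\delta)\alpha$ on all functions of order $k$ with an asymptotic ratio*

$$\gamma_0<\max\{u,\ (1-\sqrt\delta)(1+u/4)\}.$$

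*Proof.* For every constant $\epsilon_0>0$, it is NP-hard to approximate set cover on a universe $U$ within $(1-\epsilon_0)\ln|U|$ [10]. As in Feige [13], we turn partial covers into a full cover by repetition.

Suppose that an algorithm has cost at most $\gamma_0\mathrm{OPT}+A(n)$ for a polynomial $A$. Take a set cover instance with family $S$ and optimum $K$. Fix a rational $\pi\in(0,1]$, and choose a polynomially bounded integer $R\ge m(A(n)+1)$ such that $\pi R$ is an integer. For the currently uncovered set $U'$, put

$$f(x):=\sum_{t\in U'}\Bigl(1-\prod_{s\ni t}\psi_{m,R}(x(s))\Bigr),\qquad\alpha:=\bigl(1-(1-\pi)^m\bigr)|U'|,\qquad r:=R.$$

This function has order $k$. Assigning $\pi R$ to each set of an optimal cover is feasible, so the algorithm returns $x$ with $\|x\|_1\le\gamma_0\pi RK+A(n)$.

Select each set $s$ independently with probability $1-\psi_{m,R}(x(s))\le mx(s)/R$. These probabilities sum to at most $\gamma_0m\pi K+1$, and the expected number of covered elements is $f(x)$. Pipage rounding [1] deterministically finds at most $\gamma_0m\pi K+2$ sets that cover at least this many elements. They leave uncovered at most a fraction

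$$\nu:=1-(1-\delta)\bigl(1-(1-\pi)^m\bigr)$$

of $U'$. Repeating, we cover $U$ with at most $(\gamma_0m\pi K+2)\bigl(1+\ln|U|/\ln(1/\nu)\bigr)$ sets. Instances with bounded $K$ can be solved by enumeration. Hence, unless P = NP,

$$\gamma_0\ge\frac{\ln(1/\nu)}{m\pi}.$$

By continuity this holds for all real $\pi\in(0,1]$.

For $\pi=1$ we get $\gamma_0\ge u$. For $\pi=1-e^{-u/2}$ we have $\nu=\sqrt\delta\,\bigl(1+\sqrt\delta(1-\sqrt\delta)\bigr)$. Since $1-\sqrt\delta\le L/2$, this gives $\ln(1/\nu)\ge(1-\sqrt\delta)L/2$. The inequality $t/(1-e^{-t})\ge1+t/2$ at $t=u/2$ gives the second bound. $\square$

Some additive term is necessary in Theorem 3.2. Without one, the same repetition applied to ordinary coverage functions shows that a ratio below $L$ is NP-hard for every $k$.

**Theorem 4.2.** *Let $J:=\lfloor\log_{16}L\rfloor\ge2$. There are instances of every order, with $n=J+1$ and arbitrarily large optimum, on which the greedy algorithm spends at least $(J/40)\,\mathrm{OPT}$ to reach $(1-\delta)\alpha$. The same holds for the decreasing threshold algorithm of [18] with $\epsilon\le1/4$.*

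The proof is in Appendix D. On these instances, our ratio can be made arbitrarily close to $1$.

## 5 Proof of Theorem 3.2

Most of the work is in Lemma 3.1. A function of order $k$ cannot stop rising abruptly. Along the ray through $y$, either its initial slope is about $k-1$ times its average slope, or it overshoots the target (Claim 5.3). A steep initial slope gives fast progress. An overshoot may be exponentially small in $k$, but mixed differences let us exploit it within a constant multiple of the budget (Claim 5.2).

Let $h:\mathbb Z_+^2\to\mathbb R_+$ have order $k$, and put $g(a):=h(a,0)$. We write $X\preceq Y$ if $X\le Y+\sum_aw_a\xi(a)$ for nonnegative coefficients $w_a$ that do not depend on $h$. We only add such inequalities and multiply them by nonnegative constants, so the coefficients can be computed along the way.

Let $P(N,M,\eta)$ be the statement that every such $h$ satisfies

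$$h(0,N)-g(M)\preceq\eta\,\bigl(h(0,N)-g(0)\bigr),$$

using only $\xi(1),\dots,\xi(M)$. It remains true if $M$ or $\eta$ is increased. Applied to $h(a+\cdot,\cdot)$, it gives

$$(1-\eta)\bigl(h(a,N)-g(a)\bigr)\preceq g(a+M)-g(a). \tag{5}$$

**Claim 5.1.** *(a) $P(N,1,N/(N+1))$ holds.*

*(b) For $\eta_1,\eta_2\in[0,1]$, the statements $P(N,M_1,\eta_1)$ and $P(N,M_2,\eta_2)$ imply $P(N,M_1+M_2,\eta_1\eta_2)$.*

*Proof.* Monotonicity and concavity in $b$ give

$$h(0,N)-g(1)\le N\bigl(h(1,1)-g(1)\bigr)=N\bigl(g(1)-g(0)\bigr)+N\xi(1),$$

which rearranges to (a).

For (b), use (5) at $a=M_1$ together with $h(M_1,N)\ge h(0,N)$. This gives $h(0,N)-g(M_1+M_2)\preceq\eta_2\bigl(h(0,N)-g(M_1)\bigr)$. Now apply $P(N,M_1,\eta_1)$. $\square$

**Claim 5.2.** *Let $k\ge4$ and $l:=\lfloor k/2\rfloor-1$. For every even $N\ge l$ and every integer $1\le t\le N$, the statement $P\bigl(N,\,N+2t,\,2e^{-lt/(8N)}\bigr)$ holds.*

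*Proof.* Put $\tau:=N+t$, $M:=N+2t$ and $\eta:=2e^{-lt/(8N)}$. We may assume $\eta\le1$, as otherwise the statement is trivial. We prove

$$(1-\eta)\bigl(h(0,N)-g(0)\bigr)\le g(M)-g(0)+\tau\xi(M).$$

This inequality is linear in $h$ and is unchanged by adding a constant to $h$. Take $T>M(M+l)/t$. By Lemma 2.2(b), it suffices to treat $h(a,b)=-\psi(a)\phi(b)$, where $\psi=\psi_{j,R}$ and $\phi=\psi_{j',R'}$ are $(l,T)$-basic. With $\lambda:=1-\phi(1)=j'/R'$, the inequality becomes

$$Q:=\psi(M)+\tau\bigl(\psi(M-1)-\psi(M)\bigr)-\tau\lambda\psi(M)\le\eta+(1-\eta)\phi(N).$$

It is enough to show that $Q\le\max\{\eta,\phi(N)\}$.

Suppose first that $R<M(M+l)/t$. Then $j=l$. Convexity gives $\frac M2\bigl(\psi(M-1)-\psi(M)\bigr)\le\psi(M/2)-\psi(M)$. Since $\tau\le M$ and $M+l\le4N$, we obtain from (4) that

$$Q\le2\psi(M/2)\le2e^{-lM/(2R)}\le2e^{-lt/(2(M+l))}\le\eta.$$

Now suppose that $R\ge M(M+l)/t$. Then $R-M-l\ge R\tau/M>0$, so $\psi(M)>0$ and

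$$\kappa:=\frac{\psi(M-1)}{\psi(M)}-1=\frac j{R-M+1-j}\le\frac{jM}{R\tau}.$$

Consequently,

$$Q=\psi(M)(1+\tau\kappa-\tau\lambda)\le e^{-jM/R+\tau\kappa-\tau\lambda}\le e^{-\tau\lambda}.$$

If $R'<\tau(N+l)/t$, then $j'=l$ and $\tau\lambda\ge lt/(N+l)\ge lt/(2N)$, so $Q\le\eta$. Otherwise $R'-N-l\ge R'N/\tau$, and

$$\phi(N)=\prod_{i<j'}\Bigl(1+\frac N{R'-i-N}\Bigr)^{-1}\ge\exp\Bigl(-\frac{j'N}{R'-N-l}\Bigr)\ge e^{-\tau\lambda}\ge Q.\qquad\square$$

These two claims imply that, for every even $N\ge k$ and every integer $i\ge1$,

$$P(N,\,96iN,\,2^{-ki})\ \text{ holds.} \tag{6}$$

Indeed, by Claim 5.1(b) it suffices to prove $P(N,3N,2^{-k/32})$. For $k\le64$, use Claim 5.1 and $(N/(N+1))^{3N}\le1/8$. For $k>64$, use Claim 5.2 with $t=N$, noting that $2e^{-l/8}\le2^{1-(k-3)/16}\le2^{-k/32}$.

**Claim 5.3.** *Let $\varphi:\mathbb Z_+\to\mathbb R_+$ have order $k$, with $\varphi(0)=0$. For $N,q\ge1$, put $K:=1+(1+1/q)N/m$ and $\zeta:=\frac12(q+1)^{-m}$. Then*

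$$\varphi(N)\le(1-\zeta)\,\varphi(2N)+\zeta K\,\varphi(1).$$

*Proof.* Take $T>2N+Km$. By Lemma 2.2(a), it suffices to treat $\varphi=1-\psi_{j,R}$, where $\psi_{j,R}$ is $(m,T)$-basic.

If $R\le Km$, then $j=m$ and $K\varphi(1)\ge1\ge\varphi(N)$. Also $\varphi(2N)\ge\varphi(N)$, and the claim follows.

If $R>Km=m+(1+1/q)N$, then every factor of $E:=\psi_{j,R}(N)$ is at least $1/(q+1)$. Thus $E\ge2\zeta$, and (4) gives

$$(1-\zeta)\varphi(2N)\ge(1-E/2)(1+E)(1-E)\ge1-E=\varphi(N).\qquad\square$$

*Proof of Lemma 3.1.* Suppose first that $u\le1/70$. Since $L\ge\ln2$, we have $m\ge48$. In Claim 5.2, take

$$N:=2l\ge m/2\ge35L,\qquad t:=\lceil16\ln(2/\delta)\rceil\le34L.$$

We obtain $P(N,M,\delta)$ with $M/N=1+2t/N\le1+136u$. As $g(0)\ge0$, this is the required inequality.

Now suppose that $u>1/70$. Put

$$N:=k+\lceil L\rceil,\quad W:=192N,\quad\theta:=\frac m{N+2m},\quad J:=2+\Bigl\lceil\frac L{\theta W}\Bigr\rceil,\quad M:=(J+3)W.$$

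Then $M\le6W+L/\theta\le(u+1154)N$. So in both cases $M\le\gamma N$ for a suitable absolute constant $C$.

Let $G(a):=h(0,N)-g(a)$. By hypothesis, $G(a)\ge G(M)\ge0$ for $a\le M$. Fix $1\le i\le J$ and an integer $a$ with $(J-i)W<a\le(J-i+1)W$. Put $q:=2^i$, take $K$ and $\zeta$ from Claim 5.3, and let

$$\varphi(b):=h(a,b)-g(a),\qquad\eta:=\frac\zeta{q+1}=\frac1{2(q+1)^k}\ge2^{-k(i+2)}.$$

Since $M-a\ge(i+2)W$, we may apply (5) and (6) with $2N$ in place of $N$. This gives

$$(1-\eta)\,\varphi(2N)\preceq g(M)-g(a)\le G(a).$$

We also have $G(a)\le\varphi(N)$ and $\varphi(1)=G(a-1)-G(a)+\xi(a)$. Claim 5.3 therefore yields

$$G(a)\preceq\frac{1-\zeta}{1-\eta}\,G(a)+\zeta K\bigl(G(a-1)-G(a)\bigr).$$

Now $1-\frac{1-\zeta}{1-\eta}\ge\zeta-\eta=\frac{\zeta q}{q+1}$ and $G(a)\ge0$. Rearranging, we obtain

$$G(a)\preceq(1-\theta_i)\,G(a-1),\qquad\theta_i:=\frac1{1+(1+1/q)K}\ge\frac\theta{(1+1/q)^2}\ge(1-2^{1-i})\,\theta.$$

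We chain these inequalities over $a=1,\dots,JW$. Each $i$ occurs $W$ times, and $\sum_{i=1}^J(1-2^{1-i})\ge J-2$. Hence

$$G(M)\le G(JW)\preceq e^{-\theta W(J-2)}G(0)\le\delta\,h(0,N).\qquad\square$$

*Proof of Theorem 3.2.* Let $y:=\lceil x^*/N\rceil$. We first show that Algorithm 1 succeeds whenever $B\ge\bar c(y)$.

Consider an iteration that does not return in step (b). The function $h(a,b):=f_Z(ax+by)$ has order $k$, and

$$h(0,N)\ge f(x^*)\ge\alpha,\qquad h(M,0)=f(Mx\wedge r\mathbf 1)<(1-\delta)\alpha.$$

DR-submodularity gives

$$\xi(a)=f_Z(y\mid ax)-f_Z(x\mid(a-1)x)\le\sum_s\bigl(y(s)-x(s)\bigr)f_Z(\chi_s\mid ax).$$

By Lemma 3.1, $v\cdot y>v\cdot x\ge v\cdot z$. In particular $v\ne\mathbf 0$. Fix a probability vector $p^*$ with $p^*(s)\ge c_sy(s)/B$ for all $s$. Dividing by $B\max_t(v(t)/c_t)$, we get

$$\hat v\cdot p^*>(1+\epsilon)\,\hat v\cdot p+\epsilon/n. \tag{7}$$

Step (e) therefore increases the potential $\sum_sp^*(s)\ln p(s)$ by

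$$\sum_sp^*(s)\ln(1+\epsilon\hat v(s))-\ln(1+\epsilon\,\hat v\cdot p)\ge\frac\epsilon{1+\epsilon}\,\hat v\cdot p^*-\epsilon\,\hat v\cdot p>\frac{\epsilon^2}{2n}.$$

The potential starts at $-\ln n$ and is never positive. Hence some iteration returns.

We have $c_{\min}\le\bar c(y)\le nrc_{\max}$. Binary search over the budgets $B=c_{\min}(1+\epsilon)^i$ finds a successful index $i$ such that $i=0$ or $i-1$ fails. In either case $B\le(1+\epsilon)\bar c(y)$. Since $\bar c(y)\le\bar c(x^*)/N+\bar c(\mathbf 1)$, the output satisfies

$$\bar c(\tilde x)\le M\bigl((1+2\epsilon)B+\bar c(\mathbf 1)\bigr)\le(1+5\epsilon)\frac MN\,\rho\,\mathrm{OPT}+7M\bar c(\mathbf 1).$$

Each iteration evaluates $f$ at $O(Mn)$ points, which gives the stated number of evaluations. $\square$

## 6 Conclusions

For large solutions, diminishing returns of order $k$ lower the approximation threshold of DR-submodular cover to $\ln(1/\delta)/(k-1)+O(1)$. The improvement comes from repeated differences in one coordinate, and it has no analogue for set functions. The constant in our proof is large, and the algorithm is quadratic in $n$ whereas that of [18] is nearly linear. It remains open to find the exact threshold when $k$ is comparable to $\ln(1/\delta)$, and to attain (3) with nearly linearly many queries.

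## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[3] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[5] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[6] W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.

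[7] W. Chen and V. Crawford. Bicriteria approximation algorithms for the submodular cover problem. arXiv:2309.14558.

[8] G. Choquet. Theory of capacities. *Ann. Inst. Fourier*, 1954.

[9] V. Crawford, A. Kuhnle, and M. Thai. Submodular cost submodular cover with an approximate oracle. *ICML*, 2019.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[11] A. Ene and H. Nguyen. A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362.

[12] M. Fahrbach, M. Liaee, and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

[13] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[15] R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. *NIPS*, 2013.

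[16] C. Lefèvre and S. Loisel. On multiply monotone distributions, continuous or discrete, with applications. *J. Appl. Probab.*, 2013.

[17] P. Ressel. Higher order monotonic functions of several variables. *Positivity*, 2014.

[18] T. Soma and Y. Yoshida. A generalization of submodular cover via the diminishing return property on the integer lattice. *NIPS*, 2015.

[19] M. Staib and S. Jegelka. Robust budget allocation via continuous submodular functions. *ICML*, 2017.

[20] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

[21] Y. Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. arXiv:1607.04527.

[22] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.

## A Proof of Lemma 2.1

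(a) Let $D_xf(z):=f(z)-f(z+x)$. By telescoping, $D_x$ is a sum of shifts of the operators $D_s$. A product of $j$ operators $D_x$ or $D_y$ is therefore a sum of shifts of operators $D_{s_1}\cdots D_{s_j}$.

(b) If each $s$ occurs $j_s$ times among $s_1,\dots,s_j$, then the difference in (2) equals $-\prod_sD^{j_s}\psi_s\le0$. $\square$

## B Proof of Lemma 2.2

For every sequence $\varphi$, every $l\ge0$ and $0\le a\le T$, we have

$$\varphi(a)=\sum_{j=0}^l\binom{T+j-a}{j}D^j\varphi(T+1)+\sum_{t=0}^T\binom{t+l-a}{l}D^{l+1}\varphi(t).$$

For $l=0$ this is a telescoping sum. To pass from $l$ to $l+1$, substitute

$$D^{l+1}\varphi(t)=D^{l+1}\varphi(T+1)+\sum_{t'=t}^TD^{l+2}\varphi(t')$$

and use $\sum_{t=0}^{t'}\binom{t+l-a}{l}=\binom{t'+l+1-a}{l+1}$.

As a function of $a$, each binomial coefficient in the expansion is a positive multiple of an $(l,T)$-basic sequence. Under order $l+1$, every difference except the one in the constant term is nonpositive. This proves (a).

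For (b), expand in each variable in turn. The coefficients are values of $D_a^iD_b^{i'}h$ with $i,i'\le l+1$. They are nonpositive unless $i=i'=0$, which gives the constant term. $\square$

## C Proof of Theorem 3.3

Let $\sigma:=\sum_{s:x^*(s)>0}c_s$. We guess the largest $c_s$ in the support of $x^*$, delete all costlier elements, and keep the cheapest output over the at most $n$ guesses. For the correct guess, $c_{\max}\le\sigma$. The vector $y=\lceil x^*/N\rceil$ satisfies $\bar c(y)\le\bar c(x^*)/N+\sigma$.

We modify Algorithm 1 so that $z$ is rounded at random. Put $Z:=\{s:Mz(s)\ge r\}$. Let $X_1,X_2,\dots$ be independent copies of a vector with mean $z$ whose coordinates are independent and take the values $\lfloor z(s)\rfloor$ and $\lfloor z(s)\rfloor+1$. Define

$$Y_a:=X_1+\dots+X_a,\qquad h(a,b):=\mathbf Ef_Z(Y_a+by),\qquad v(s):=\sum_{a=1}^Mw_a\,\mathbf Ef_Z(\chi_s\mid Y_a).$$

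The function $h$ has order $k$, because an $i$-fold difference in $a$ corresponds to applying $D_{X_{a+1}}\cdots D_{X_{a+i}}$ inside the expectation.

Add the units of $X_a$ to $Y_{a-1}$ one at a time. The presence of each random unit is independent of everything added before it, so DR-submodularity gives $\mathbf Ef_Z(X_a\mid Y_{a-1})\ge\sum_sz(s)\,\mathbf Ef_Z(\chi_s\mid Y_a)$. As in Section 5, it follows that

$$\sum_aw_a\xi(a)\le v\cdot(y-z). \tag{8}$$

An iteration now has three steps. In analyzing them we assume $B\ge\bar c(y)$.

*Step 1.* If $r\sum_{s\in Z}\chi_s$, or $(\lfloor z(s)\rfloor+1)\chi_s$ for some $s\notin Z$, has value at least $\alpha$, return it.

*Step 2.* The vector $Y_M$ is $M\lfloor z\rfloor$ plus $Mn$ independent random units, and $f_Z$ is a monotone submodular function of the set of these units. Apply randomized pipage rounding [4]: move two fractional probabilities in opposite directions until one is integral, preserving their means and the expected value of $\bar c$. The multilinear extension is convex along these moves. Pair units of the same coordinate first, and round up the last fractional probability. This gives a random vector $X$ with

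$$\lfloor Mz\rfloor\le X\le\lceil Mz\rceil,\qquad\bar c(X)\le M\bar c(z)+c_{\max},\qquad\mathbf Ef_Z(X)\ge h(M,0).$$

Draw polynomially many copies of $X$, and return $X\wedge r\mathbf 1$ if its value is at least $(1-3\delta)\alpha$. Since Step 1 did not return, $f(X\wedge r\mathbf 1)=f_Z(X)\le(1+nM)\alpha$. So if $h(M,0)\ge(1-2\delta)\alpha$, each draw succeeds with probability at least $\delta/(1+nM)$.

*Step 3.* We may now assume $h(M,0)<(1-2\delta)\alpha$. Lemma 3.1 and (8) give $v\cdot(y-z)\ge\delta\alpha$. Thus (7) holds, and $\max_sv(s)/c_s\ge\delta\alpha/B$. Since Step 1 did not return, we also have, for $a\ge1$,

$$0\le\frac{f_Z(\chi_s\mid Y_a)}{c_s}\le\frac\alpha{c_sz(s)}\le\frac{\alpha n}{\epsilon B}.$$

The weights $w_a$ are constants. By Hoeffding's inequality, polynomially many samples give an estimate of $\hat v$ in $[0,1]^S$ with error at most $\epsilon/(8n)$ in every coordinate. The estimate satisfies (7) with $\epsilon/(2n)$ in place of $\epsilon/n$. We use it to update $p$, and we double the number of iterations.

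By a union bound, with probability at least $2/3$ every call with the correct guess and $B\ge\bar c(y)$ succeeds. Every returned vector lies in the box and has $\bar c$-cost at most $M(1+2\epsilon)B+\sigma$. The binary search of Section 5 then gives the stated bound. $\square$

## D Proof of Theorem 4.2

Let $S=\{0,\dots,J\}$. For $1\le i,j\le J$, put

$$b_i:=16^{J+1-i},\qquad A_{i0}:=b_i,\qquad A_{ij}:=8b_j(j-i+1)_+ .$$

For a large integer $R$, define

$$f(x):=\sum_{i=1}^J\frac{e^{b_i}}{b_i}\bigl(1-e^{-(Ax)_i/R}\bigr),\qquad\alpha:=f(2R\chi_0),\qquad r:=JR.$$

This function has every order. We have $\mathrm{OPT}\le2R$, and $\mathrm{OPT}\to\infty$ as $R\to\infty$. We follow an algorithm until it first reaches $(1-\delta)\alpha$. We may assume that no coordinate reaches $r$ by then, since otherwise the cost is at least $JR$.

*Every unit bought has at least half the largest marginal.* This is clear for the greedy algorithm. In a step of the algorithm of [18] with threshold $\theta$, all marginals are at most $\theta/(1-\epsilon)\le4\theta/3$, and the average gain per unit is at least $\theta$ [18, Claim 5.1]. Here the gains along a coordinate form a decreasing convex sequence, so the last one is at least $2\theta/3$. Truncating $f$ at $\alpha$ does not affect this argument. For large $R$ it changes no unit marginal in the period considered, and it can only lower the average gain of a step.

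*Element $0$ is never bought.* Let $\mu_i:=e^{b_i-(Ax)_i/R}$ and $\mu^*:=\max_i\mu_i$. For large $R$, the quantity $Rf(\chi_s\mid x)$ lies between $0.9$ and $1$ times $\sum_i\mu_iA_{is}/b_i$. For $s=0$ this sum is $\sum_i\mu_i$. For $s=j\ge1$ it lies between $8\mu_j$ and $8(\mu_j+0.14\mu^*)$, since $\sum_{t\ge1}(t+1)16^{-t}<0.14$. Hence element $0$ is bought only if $\sum_i\mu_i\ge3.6\mu^*$, and element $j\ge1$ only if $\mu_j\ge0.31\mu^*$.

For $i<J$, put $\sigma_i:=\ln(\mu_{i+1}/\mu_i)$. Initially $\sigma_i\le-240$. A unit of element $j\ge1$ raises all $\sigma_i$ with $i\le j$ by the same amount and leaves the others unchanged. For $j\ge2$, it is bought only if $\sigma_{j-1}>-2$.

Let $2\le i<J$, and consider the time before any purchase of element $0$. The first change of $\sigma_i$ must be caused by element $i$, since $\sigma_{j-1}\le-240$ for all $j>i$ until then. At that moment $\sigma_{i-1}-\sigma_i>200$, and this difference never decreases. Therefore $\sigma_i\ge-100$ implies $\sigma_{i-1}\ge100$.

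So the sequence $(\mu_i)$ first rises by factors of at least $e^{100}$ and then falls by such factors, with at most one other step in between. It follows that $\sum_i\mu_i<3\mu^*$, and element $0$ is not bought.

*The cost.* Since $\delta\le e^{-b_1}$, a vector $x$ with $f(x)\ge(1-\delta)\alpha$ satisfies

$$\sum_i\frac{\mu_i}{b_i}\le\sum_i\frac{e^{-b_i}+\delta e^{b_i}}{b_i}\le1.$$

Thus $(Ax)_i\ge R(b_i-\ln b_i)\ge Rb_i/2$ for every $i$. With $x(0)=0$, we obtain $JR/2\le\sum_i(Ax)_i/b_i\le10\|x\|_1$. Hence $\|x\|_1\ge JR/20\ge(J/40)\,\mathrm{OPT}$. $\square$
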